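# On the separation problem of splittable flow arc-set polyhedra with arbitrary facility capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the splittable flow arc set of a network design problem with $n$ commodities and $m$ facility types. For one facility type, Atamtürk and Rajan separate over its convex hull in $O(n)$ time. We extend linearity in $n$ to every fixed $m$, with no divisibility assumption on the capacities. For integer demands and arbitrary rational linear constraints on the total flow and the facility variables, we find a most violated valid inequality with $O(mn)+g(m)L^{O(1)}$ arithmetic operations and comparisons. Here $L$ is the encoding length of these constraints and of the total demand, and $g$ depends only on $m$. We also show that the term $mn$ is of the right order. For $m\ge16$ and $n\ge 2^m$, some arc-set polyhedra have $2^{\Omega(mn)}$ facets, and testing membership in them by arithmetic operations and comparisons takes $\Omega(mn)$ steps.

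## 1. Introduction

Capacity in telecommunication and transportation networks is usually sold in several sizes, which need not be multiples of one another. Suppose that $m\ge1$ facility types with capacities $c_1,\dots,c_m>0$ can be installed on an arc with existing capacity $a_0$. Let $N=\{1,\dots,n\}$ index the commodities, and let $x_i$ be the fraction of demand $a_i$ routed on the arc. The arc gives rise to the constraint

$$\sum_{i\in N}a_ix_i\le a_0+\sum_{j=1}^m c_jy_j. \tag{1}$$

Inequalities that are valid for a single such constraint are a standard source of cutting planes for network design [1]. We study the problem of finding them, for the sets

$$\textit{Multi-facility arc set:}\quad \mathcal F_M\equiv\{(x,y)\in[0,1]^n\times\mathbb Z^m_+ : (x,y)\text{ satisfies (1)}\},$$

$$\textit{General arc set:}\quad \mathcal F\equiv\Big\{(x,y)\in[0,1]^n\times\mathcal Y:\ \Big(\sum_{i\in N}a_ix_i,\ y\Big)\in Q\Big\},$$

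where $\mathcal Y\equiv\mathbb Z^m\times\mathbb R^q$ and $Q$ is a rational polyhedron given by linear inequalities. The set $\mathcal F_M$ is a special case of $\mathcal F$. So are its variants with bounded or mutually exclusive facilities or with minimum loads, and the continuous knapsack sets of [11, 20].

We assume that the $a_i$ are positive integers, which can be arranged for rational data by complementing, dropping and scaling. We write $a(S)\equiv\sum_{i\in S}a_i$ and $A\equiv a(N)$. Let $L$ be the encoding length of the system defining $Q$ plus that of $A$, so that $\log_2 n\le L$. An *operation* is an addition, subtraction, multiplication, division or comparison. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $g(m)$ denotes a function of $m$ alone that may change from line to line.

### Related work & contributions

For one facility type, Magnanti et al. [18] describe the convex hull by the residual capacity inequalities. Atamtürk and Rajan [2, Theorem 1] separate these inequalities in $O(n)$ time. Yaman [21] extends the description to minimum loads.

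For divisible capacities, Wolsey and Yaman [20] give the convex hull. Chen and Dai [9] separate over it in time $O(mn+n\log n)$, in our notation.

Much less is known for arbitrary capacities. Dash et al. [11] prove that the continuous variables of a continuous knapsack set have at most $2^m-m$ distinct nonzero coefficients in a facet. They show that one value suffices for $m=2$ but not for $m=3$. For fixed $m$, separation is polynomial by the ellipsoid method in dimension $n+m$, with Lenstra's algorithm as a subroutine [15, 17]. We know of no earlier bound that is linear in $n$ for two arbitrary capacities, or close to linear for three.

In Sect. 2 we solve the separation problem of $conv(\mathcal F)$ with
$$O(mn)+g(m)L^{O(1)}$$
operations (Theorem 1). This count does not depend on the encoding length of the point being separated. It is $O(n)$ when $m$ is fixed and $L=n^{o(1)}$. In that range we extend the bound of [2] to any number of facility types, and we remove both the divisibility assumption and the sorting term of [9]. The algorithms of [2, 9] have no term $g(m)L^{O(1)}$, and they remain preferable in practice where they apply. In Sect. 3 we treat several arcs that share their facilities. In Sect. 4 we prove an $\Omega(mn)$ lower bound for $m\ge16$ and $n\ge2^m$.

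Our algorithm does not use a description of the facets. It rests on the fact, proved below, that the largest violation is determined by the behavior of one concave function near $2^m+1$ points. Several ingredients come from earlier work. Ordering the commodities by their fractional values is central to [2, 9]. Lemma 1 is the classical parity argument associated with Doignon's theorem [13]. Lemma 6 combines the bound on decision tree depth by the square of certificate complexity (see [7]) with the binary search for certificates of Gupta and Manoj [16]. The recursion is modeled on algorithms for linear programming in fixed dimension [8, 10].

## 2. Multi-facility splittable flow arc set

### 2.1. Optimization problem

Optimizing over $\mathcal F_M$ includes the integer knapsack problem already when $n=1$. By the equivalence of optimization and separation [15], there is no separation algorithm polynomial in $m$ and $L$ unless $\mathcal P=\mathcal{NP}$. For small $m$ we use the following known results.

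**(A)** $conv(\mathcal F)$ is a rational polyhedron, generated by points and rays whose encoding lengths are polynomial in $n+L$ [19, Chaps. 16, 17].

**(B)** A mixed-integer linear program with $m$ integer variables can be solved in time $g(m)$ times a polynomial in its encoding length. See [17], and [12, Theorem 3] for this form of the bound.

**(C)** Suppose that a polyhedron is given by a separation oracle and can be described by inequalities of encoding length at most $\varphi$ each. Then a rational linear function can be maximized over it, or an improving ray found, with a number of operations and oracle calls polynomial in $\varphi$. The objective is first replaced by an integer vector of length polynomial in $\varphi$. This step uses only operations in the above sense, and their number does not depend on the objective [14], [15, Sect. 6.6].

### 2.2. Separation problem

The bounds on $x$ can be tested directly, so let $(\bar x,\bar y)$ be a rational point with $\bar x\in[0,1]^n$. As in the residual capacity inequalities, we scale an inequality so that the coefficient of $x_i$ is at most $a_i$ in absolute value. Let $\Pi$ be the set of all $(\theta,\omega,\pi_0)$ with $\theta\in[-1,1]^n$ such that

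$$\sum_{i\in N}a_i\theta_ix_i+\omega y\le\pi_0 \tag{2}$$

is valid for $\mathcal F$. Finding a most violated inequality is the problem

$$\text{(SP)}\qquad \rho=\sup\Big\{\sum_{i\in N}a_i\theta_i\bar x_i+\omega\bar y-\pi_0:\ (\theta,\omega,\pi_0)\in\Pi\Big\}.$$

By (A) and linear programming duality,

$$\rho=\inf\Big\{\sum_{i\in N}a_i|x_i-\bar x_i|:\ (x,\bar y)\in conv(\mathcal F)\Big\}, \tag{3}$$

and both values are attained when finite. Thus $(\bar x,\bar y)\in conv(\mathcal F)$ if and only if $\rho=0$. To *solve* SP means to return $\rho$ and an optimal solution if $\rho<\infty$, and otherwise a valid inequality $\omega y\le\pi_0$ violated by $\bar y$.

We keep $Q$, $\bar y$ and $A$ fixed and vary the commodities. An *instance* is a list of commodities, each with a positive integer demand $a_i$ and a *value* $\bar x_i\in[0,1]$, whose demands sum to $A$. Short instances can be solved directly.

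**Proposition 1.** *For an instance with $n'$ commodities, SP can be solved with $g(m)(n'+L)^{O(1)}$ operations.*

*Proof.* By (A), $\Pi$ is described by inequalities of length polynomial in $n'+L$. Separating over $\Pi$ amounts to maximizing a linear function over $\mathcal F$, to which (B) applies. The point $(\bar x,\bar y)$ occurs only in the objective of SP, so (C) gives the bound. An improving ray of $\Pi$ has $\theta=0$, and is therefore a violated valid inequality in $y$ alone. □

The next three lemmas show how $\rho$ depends on the instance.

**Lemma 1.** *Every point of $conv(\mathcal F)$ is a convex combination of at most $2^m$ points of $\mathcal F$.*

*Proof.* The point lies in the convex hull $W$ of finitely many points of $\mathcal F$. For $v\in\mathbb Z^m$, let $W_v$ consist of the points of $W$ whose integer variables equal $v$. Each $W_v$ is a polytope contained in $\mathcal F$, and only finitely many are nonempty. By compactness, among the convex combinations $\sum_v\lambda_vw^v$ with $w^v\in W_v$ that represent the point, one minimizes $\sum_v\lambda_v\|v\|^2$.

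Suppose that distinct $v,v'$ with positive weights are congruent modulo 2. The midpoint of $w^v$ and $w^{v'}$ lies in $W_{(v+v')/2}$. Move weight $\varepsilon=\min\{\lambda_v,\lambda_{v'}\}$ from each of them to the midpoint, and combine it with the point already chosen in that polytope. The minimized sum falls by $\varepsilon\|v-v'\|^2/2$, a contradiction. Hence each of the $2^m$ parity classes is used at most once. □

A *plan* is a finite list $\mu=(\lambda_j,s_j,y^j)_{j\in J}$ such that

$$\lambda_j>0,\quad 0\le s_j\le A,\quad y^j\in\mathcal Y,\quad (s_j,y^j)\in Q,\quad \sum_j\lambda_j=1,\quad\sum_j\lambda_jy^j=\bar y.$$

This definition is the same for all instances. Let $\delta(\mu)$ be the minimum of $\sum_i a_i|x_i-\bar x_i|$ over the vectors

$$x=\sum_j\lambda_jx^j,\qquad x^j\in[0,1]^n,\qquad \sum_i a_ix^j_i=s_j\quad (j\in J). \tag{4}$$

By (3), $\rho=\inf_\mu\delta(\mu)$. In particular, $\rho$ is either finite for all instances or infinite for all. Until the description of the algorithm we assume that it is finite.

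Define the *profile* of an instance, and the tail weights of a plan, by

$$H(p)\equiv\sum_i a_i\min\{\bar x_i,p\},\qquad \Lambda_\mu(t)\equiv\sum_{j:\,s_j>t}\lambda_j .$$

**Lemma 2.** *For every plan $\mu$,*

$$\delta(\mu)=H(1)+\sum_j\lambda_js_j-2\min_{t\in\mathbb R}\Big\{H(\Lambda_\mu(t))+\sum_{j:\,s_j\le t}\lambda_js_j\Big\}. \tag{5}$$

*Proof.* Since $|x_i-\bar x_i|=x_i+\bar x_i-2\min\{x_i,\bar x_i\}$, we have $\delta(\mu)=H(1)+\sum_j\lambda_js_j-2\psi$, where $\psi$ is the maximum of $\sum_ia_i\min\{x_i,\bar x_i\}$ subject to (4).

Form a network with an arc of capacity $a_i\bar x_i$ from the source to each commodity $i$, an arc of capacity $a_i\lambda_j$ from each $i$ to each $j\in J$, and an arc of capacity $\lambda_js_j$ from each $j$ to the sink. We claim that $\psi$ is its maximum flow value.

Given a solution of (4), put $a_i\lambda_jx_i^j$ on arc $(i,j)$, and scale down the amounts leaving $i$ if their sum exceeds $a_i\bar x_i$. This gives a feasible flow of value $\sum_ia_i\min\{x_i,\bar x_i\}$. Conversely, take a feasible flow. For each $j$, raise the amounts on the arcs $(i,j)$ within their capacities until they sum to $\lambda_js_j$, which is possible because $s_j\le A$. Writing the new amounts as $a_i\lambda_jx_i^j$ gives a solution of (4) in which $a_i\min\{x_i,\bar x_i\}$ is at least the original flow through $i$. The claim follows.

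If $I\subseteq J$ is the part of $J$ on the sink side of a cut, the best placement of the commodities gives capacity $H(\lambda(I))+\sum_{j\notin I}\lambda_js_j$. Let $I$ minimize this expression. Let $t$ be a supergradient of the concave function $H$ at $\lambda(I)$, and put $I'=\{j:s_j>t\}$. Then

$$H(\lambda(I'))+\sum_{j\notin I'}\lambda_js_j\ \le\ H(\lambda(I))-t\lambda(I)+\sum_j\lambda_j\min\{t,s_j\}\ \le\ H(\lambda(I))+\sum_{j\notin I}\lambda_js_j .$$

So $I'$ also gives a minimum cut, which proves (5). □

In view of Lemma 2 we may write $\delta(\mu,H)$ and $\rho(H)$.

**Lemma 3.** *Let $H$ be the profile of an instance.*

*(i) If a profile $H'$ satisfies $H'\le H$ and $H'(1)=H(1)$, then $\rho(H')\ge\rho(H)$.*

*(ii) There is a set $P\subseteq[0,1]$, consisting of $0$, $1$ and at most $2^m-1$ other points, such that $\rho(H')=\rho(H)$ for every profile $H'$ that coincides with $H$ on a neighborhood of $P$ in $[0,1]$.*

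*Proof.* Part (i) follows from (5). For (ii), apply Lemma 1 to an optimal point of (3). This gives a plan $\mu$ with at most $2^m$ entries and $\delta(\mu,H)=\rho(H)$. Let $P$ be the set of values of $\Lambda_\mu$, which has the stated form. For $H'$ as in the statement, (5) gives
$$\rho(H')\le\delta(\mu,H')=\delta(\mu,H)=\rho(H).$$

Suppose that some plan $\mu'$ has $\delta(\mu',H')<\rho(H)$. For $0<\varepsilon<1$, let $\mu_\varepsilon$ be the concatenation of $\mu$ and $\mu'$, with their weights multiplied by $1-\varepsilon$ and $\varepsilon$ respectively. Combining solutions of (4) for the two plans shows that
$$\delta(\mu_\varepsilon,H')\le(1-\varepsilon)\delta(\mu,H')+\varepsilon\,\delta(\mu',H')<\rho(H).$$
Every value of $\Lambda_{\mu_\varepsilon}$ is within $\varepsilon$ of $P$. So for small $\varepsilon$, (5) gives $\delta(\mu_\varepsilon,H)=\delta(\mu_\varepsilon,H')<\rho(H)$, a contradiction. □

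*Remark 1.* With one facility type, the part of $P$ is played by the threshold $\bar y-\lfloor\bar y\rfloor$ used in [2], which is known in advance. In general $P$ is defined by an unknown optimal plan. The algorithm has to locate the commodities whose values lie near $P$ without sorting.

Order $N$ by nondecreasing $\bar x_i$, breaking ties by index. A *block* is a nonempty set $B$ of commodities that are consecutive in this order. Let $l_B$ and $u_B$ be its smallest and largest values. We represent a block in one of three *states*.

- **State $-1$ (merged).** There is one commodity, with demand $a(B)$ and value $\sum_{i\in B}a_i\bar x_i/a(B)$.
- **State $0$ (exact).** The commodities of $B$ are kept.
- **State $1$ (spread).** If $l_B=u_B$, this is the merged state. Otherwise let $w=\sum_{i\in B}a_i(\bar x_i-l_B)/(u_B-l_B)$, so that $0<w<a(B)$. There are three commodities: demand $\lfloor w\rfloor$ with value $u_B$, demand $1$ with value $l_B+(w-\lfloor w\rfloor)(u_B-l_B)$, and demand $a(B)-\lfloor w\rfloor-1$ with value $l_B$. Commodities with zero demand are dropped.

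All three states have integer demands, the same total demand, and the same sum of demand times value. Let $H_B^z$ be the contribution of $B$ to the profile in state $z$.

**Lemma 4.** *We have $H_B^{-1}\ge H_B^0\ge H_B^1$, with equality outside the open interval $(l_B,u_B)$.*

*Proof.* All three functions equal $a(B)p$ for $p\le l_B$, and $\sum_{i\in B}a_i\bar x_i$ for $p\ge u_B$. The first inequality is Jensen's. For the second, view commodity $i$ as $a_i$ commodities of unit demand. Their values form a point $v$ of the polytope
$$\Big\{v\in[l_B,u_B]^{a(B)}:\ \sum_h v_h=\sum_{i\in B}a_i\bar x_i\Big\}.$$
The concave function $\sum_h\min\{v_h,p\}$ is minimized over this polytope at a vertex. Every vertex is a permutation of the vector of unit values in the spread state. □

Let $B_1,\dots,B_R$ be disjoint blocks. Replace the other commodities by any fixed list with the same total demand. For $z\in\{-1,0,1\}^R$, let $f(z)$ be the value of $\rho$ when each $B_b$ is in state $z_b$. A set $C$ of coordinates is a *certificate* for $z$ if $f(z')=f(z)$ for every $z'$ that agrees with $z$ on $C$. Put $\kappa\equiv2^{m+1}\ge4$.

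**Lemma 5.** *The function $f$ is nondecreasing, and every $z$ has a certificate $C(z)$ with at most $\kappa$ elements.*

*Proof.* Monotonicity follows from Lemmas 3(i) and 4. Let $P$ be the set given by Lemma 3(ii) for the instance $z$. Let $C(z)$ index the blocks with $l_B<u_B$ and $[l_B,u_B]\cap P\ne\emptyset$. By Lemma 4, changing the states of the other blocks leaves the profile unchanged near $P$. Hence $C(z)$ is a certificate.

The intervals $[l_B,u_B]$ have disjoint interiors. So each point of $P$ lies in at most two nondegenerate intervals, and each of $0$ and $1$ lies in at most one. Thus $|C(z)|\le2(2^m-1)+2=\kappa$. □

We want to compute $f(0)$, but each zero coordinate forces us to keep a whole block. The next lemma, which uses only the two properties in Lemma 5, shows that evaluations with few zeros suffice.

**Lemma 6.** *Let $R\ge1$. With at most $2\kappa^2\lceil\log_2(R+1)\rceil$ evaluations of $f$, each at a vector with at most $\kappa^2$ zeros, one can find a vector $z\le0$ with $f(z)=f(0)$. The last evaluation is made at this vector.*

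*Proof.* For a set $Z$ of coordinates, let $z^Z$ be $0$ on $Z$ and $-1$ elsewhere. Start with $Z=\emptyset$ and perform the following round $\kappa$ times.

Evaluate $v=f(z^Z)$, and set $w=z^Z$ and $V=\emptyset$. Scan the coordinates $b\notin Z$ in order. If raising $w_b$ from $-1$ to $1$ leaves $f(w)=v$, raise it. Otherwise add $b$ to $V$. At the end of the scan, add $V$ to $Z$.

We first show that $|V|\le\kappa$. Let $w$ be the vector at the end of the scan, so that $f(w)=v$. Suppose that $b\in V\setminus C(w)$. Raising $w_b$ to $1$ then gives a vector $w'$ with $f(w')=v$. The vector that was rejected when $b$ was scanned lies between $z^Z$ and $w'$, so it also has value $v$. This is a contradiction. Hence $V\subseteq C(w)$, and $|Z|\le\kappa^2$ throughout.

Next we show that a round with $v<f(0)$ adds an element of $C(0)$ to $Z$. Otherwise $V\cap C(0)=\emptyset$, so $w\ge z^{C(0)}$. Then $v=f(w)\ge f(z^{C(0)})=f(0)$, a contradiction.

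The value $f(z^Z)$ never decreases and never exceeds $f(0)$. After $\kappa$ rounds, either it has already reached $f(0)$, or $C(0)\subseteq Z$. In both cases $f(z^Z)=f(0)$. We finish by evaluating $f(z^Z)$.

It remains to count evaluations. By monotonicity, a binary search on the number of further coordinates raised finds the next element of $V$, or shows that there is none. It takes at most $e=\lceil\log_2(R+1)\rceil$ evaluations. The total is at most $\kappa(1+(\kappa+1)e)+1\le2\kappa^2e$. □

### Separation algorithm

First merge all of $N$ into one commodity and apply Proposition 1. If the value is infinite, return the resulting inequality in $y$. It is valid for $\mathcal F$, because merging does not change the projection onto $y$.

Otherwise let $r\equiv\kappa^{10}$ and $D\equiv\lceil\log_rn\rceil$, and call $\mathrm{Eval}(0,\{N\},\emptyset)$. In a call $\mathrm{Eval}(d,\mathcal B,\mathcal S)$, the collection $\mathcal B$ consists of at most $\kappa^2$ disjoint blocks, each with at most $\lceil n/r^d\rceil$ commodities. The list $\mathcal S$ replaces the remaining commodities. The call solves the instance formed by $\mathcal S$ and the exact blocks of $\mathcal B$, as follows.

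1. If $d=D$ or $\mathcal B=\emptyset$, solve the instance by Proposition 1 and return the solution.
2. Otherwise, split each block of $\mathcal B$ into at most $r$ blocks of size at most $\lceil n/r^{d+1}\rceil$, by $\log_2r$ rounds of median selection. Denote the new blocks by $B_1,\dots,B_R$, and compute their merged and spread states.
3. Run the procedure of Lemma 6 on these blocks. Evaluate $f(z)$ by calling $\mathrm{Eval}(d+1,\{B_b:z_b=0\},\mathcal S')$, where $\mathcal S'$ is $\mathcal S$ together with the blocks having $z_b\neq0$, each in state $z_b$.
4. Take the solution returned by the last call, in which no $B_b$ was spread. For each $B_b$ that was merged, assign the coefficient $\theta$ of the merged commodity to all members of $B_b$. Return the result.

In Step 4 the assignments are recorded by blocks, and are written out once at the end.

**Theorem 1.** *The separation problem SP of $conv(\mathcal F)$ can be solved deterministically with $O(mn)+g(m)L^{O(1)}$ operations.*

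*Proof.* We prove by downward induction on $d$ that each call solves its instance. For Step 1 this is Proposition 1. Otherwise, by Lemmas 5 and 6, the last call in Step 3 returns an inequality whose violation is $f(0)$, the optimal value of the current instance.

Replacing the variables of a block $B$ by their average $\sum_{i\in B}a_ix_i/a(B)$ maps feasible points to feasible points of the merged instance. It also maps the point being separated to the corresponding merged point. Hence the inequality of Step 4 is valid, has the form (2), and has violation $f(0)$. It is therefore optimal.

We now count operations. In Step 2 we have $R\le\kappa^2r=\kappa^{12}$. Since $\kappa\ge4$ is a power of two, each call makes at most
$$2\kappa^2(12\log_2\kappa+1)\le\kappa^5=\sqrt r$$
further calls. Thus there are at most $r^{d/2}$ calls at depth $d$. Since $r^{D-1}<n$, there are at most $2r^{D/2}\le2\sqrt{rn}$ calls in all.

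Medians can be found in linear time [5]. So splitting blocks and computing their sums and extreme values costs $O(\log r)$ per commodity handled. The initial call handles $n$ commodities. A call at depth $1\le d<D$ handles at most $2\kappa^2n/r^d$. The total cost of this work is

$$O(\log r)\Big(n+\sum_{d\ge1}2\kappa^2n\,r^{-d/2}\Big)=O(n\log r)=O(mn).$$

Each level adds at most $3\kappa^{12}$ commodities to $\mathcal S$, and $D\le L$. The blocks at depth $D$ are singletons. Hence every instance solved in Step 1 has $O(\kappa^{12}L)$ commodities. Each integer part $\lfloor w\rfloor$ is found by bisection with $O(L)$ operations. So the remaining work of any one call is at most some $T=g(m)L^{O(1)}$. Summed over all calls, it is at most

$$2\sqrt{rn}\,T\le n+rT^2=n+g(m)L^{O(1)} .$$

Writing out the final inequality takes $O(n)$ further operations. □

*Remark 2.* Every merged or spread commodity is computed directly from the input, so the numbers do not grow with the depth of the recursion. For fixed $m$, all numbers that occur have length polynomial in that of the input, including the point. The inequality returned is most violated in the sense of SP, but it need not define a facet.

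## 3. Arcs that share their facilities

In a bidirected network, one installation serves both directions of a link. Likewise, capacity installed once may have to carry the flows of several periods or scenarios. To cover such models, let $N$ be partitioned into nonempty groups $N_1,\dots,N_k$, and define

$$\mathcal F^k\equiv\Big\{(x,y)\in[0,1]^n\times\mathcal Y:\ \Big(\sum_{i\in N_1}a_ix_i,\dots,\sum_{i\in N_k}a_ix_i,\ y\Big)\in Q\Big\}.$$

The rational polyhedron $Q$ now has $k$ flow coordinates, so $k\le L$. Problem SP is defined as before.

**Theorem 2.** *The separation problem SP of $conv(\mathcal F^k)$ can be solved deterministically with $O((m+\log k)n)+g(m)L^{O(1)}$ operations.*

*Proof.* We keep the total demand of each group fixed, and form blocks within groups. Equation (3), Proposition 1 and Lemma 1 do not use $k=1$. An entry of a plan now has one load for each group $N_h$, lying in $[0,a(N_h)]$.

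For a given plan, the minimization over (4) decomposes by groups. So $\delta(\mu)$ is a sum of $k$ expressions (5), each involving the profile of one group. This gives Lemma 3(i) for each group. In the proof of Lemma 3(ii), the same plans $\mu$ and $\mu_\varepsilon$ serve all groups at once. We obtain sets $P_1,\dots,P_k$ of the stated form such that $\rho$ is unchanged whenever each profile is unchanged near its own set. Lemma 5 therefore holds with certificates of size at most $k2^{m+1}$.

Let $\kappa$ be the least power of two that is at least $k2^{m+1}$. Test whether $\rho$ is finite by merging each group, and start the recursion with $\mathcal B=\{N_1,\dots,N_k\}$. The initial call again handles $n$ commodities in at most $\kappa^2$ blocks. The proof of Theorem 1 applies, with $\log r=O(m+\log k)$ and $\kappa\le2^{m+2}L$. □

## 4. A lower bound

A point has only $n+m$ coordinates, so one might hope to remove the factor $m$ from the leading term of Theorem 1. We show that this is impossible, even for $\mathcal F_M$ with $a_0=0$.

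An *algebraic computation tree* [4] applies $+,-,\times,/$ to the input coordinates and to constants, and branches on signs. For fixed $a$ and $Q$, the algorithm of Sect. 2 unfolds into such a tree with input $(\bar x,\bar y)$, whose depth is at most a constant times its operation count. Our bound comes from counting facets. We first construct a polytope with many facets, and then realize it as a face of an arc-set polyhedron.

### 4.1. A polytope with many facets

We use an integer version of the sawtooth formulation of Beach et al. [3]. Let $\ell\ge3$ and $K=2^\ell$. Let $T$ be the set of nonnegative integer vectors $y=(v_j^+,v_j^-,b_j)_{j=1}^\ell$ that satisfy

$$v_j^+\le2^{j-1}b_j,\qquad v_j^-\le2^{j-1}(1-b_j)\qquad(1\le j\le\ell),$$
$$v_{j+1}^++v_{j+1}^-=2^{j-1}+v_j^+-v_j^-\qquad(1\le j<\ell).$$

Put $\tau_0=v_1^++v_1^-$, and $\tau_j=2^{j-1}+v_j^+-v_j^-$ for $j\ge1$. Write $t=\tau_\ell$.

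Since $b_j\in\{0,1\}$, we have $v_j^+v_j^-=0$. Hence $\tau_{j-1}=v_j^++v_j^-=|\tau_j-2^{j-1}|$. It follows that $t$ takes every value in $\{0,\dots,K\}$ and determines all $v_j^\pm$. For $j<\ell$, $\tau_j$ is the distance from $t$ to the nearest odd multiple of $2^j$. Define

$$w\equiv\tau_0+\sum_{j=1}^{\ell-1}2^{j-1}\tau_j .$$

By the *second difference* of a function $\phi$ at $t$, for $0<t<K$, we mean $\phi(t-1)-2\phi(t)+\phi(t+1)$.

**Lemma 7.** *The second difference of $w$ is $2$ at odd $t$ and $0$ at even $t$. If an affine function of $y$ depends only on $t$ on the set $T$, and has second difference $0$ at all even $t$, then on $T$ it is a linear combination of $1$, $t$ and $w$.*

*Proof.* For $t=2^{j-1}$ we have $v_j^+=v_j^-=0$, so $T$ contains two points that differ only in $b_j$. Hence an affine function that depends only on $t$ has coefficient zero on every $b_j$. Each $v_j^\pm$ is an affine function of $\tau_{j-1}$ and $\tau_j$. So the function equals $\gamma+\sum_{j=0}^\ell\gamma_j\tau_j$ on $T$.

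Let $t$ be an odd multiple of $2^h$. The second difference of $\tau_j$ at $t$ is $-2$ for $j<h$, $2$ for $j=h$, and $0$ for $j>h$. That of the function is therefore $2(\gamma_h-\sum_{j<h}\gamma_j)$. This vanishes for all $1\le h<\ell$ exactly when $\gamma_h=2^{h-1}\gamma_0$ for these $h$. Both claims follow. □

Let $\nu\ge1$ be an integer, let $n'=\nu(K+2)$, and define

$$F\equiv conv\Big\{(x,y)\in[0,1]^{n'}\times T:\ \sum_i x_i=\nu(t+1)\Big\}.$$

**Proposition 2.** *The polytope $F$ has at least $2^{\ell n'/6}$ facets.*

*Proof.* By Lemma 7, the function $-w$ has a constant slope $\sigma_h$ on $[2h-1,2h+1]\cap[0,K]$ for $h=0,\dots,K/2$, and these slopes strictly decrease. Partition the $n'$ commodities into classes $S_0,\dots,S_{K/2}$ of size $2\nu$. Let $\theta_i=\sigma_h$ for $i\in S_h$.

For given $t$, the function $\theta x$ is maximized exactly by filling the classes in order. At $t=2h$, the class $S_h$ is half full. The maximum equals $\pi_0-\nu w$ for a constant $\pi_0$. Thus

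$$\theta x+\nu w\le\pi_0 \tag{6}$$

is valid for $F$. It defines a proper face $G$, which contains a point with $y$-part equal to each element of $T$.

Let $\theta'x+w'(y)=0$ hold on $G$, where $w'$ is affine. At $t=2h$, the amount $\nu$ can be distributed over $S_h$ in any way, so $\theta'$ is constant on each class. On the points of $G$ with $y\in T$ that fill the classes in order, $\theta'x$ is then a function of $t$ with second difference $0$ at even $t$. The same holds for $w'$.

By Lemma 7, we can subtract multiples of the equation in (6) and of $\sum_ix_i=\nu(t+1)$ so that $w'$ becomes constant on $T$. The new $\theta'$ is still constant on each class. Comparing consecutive values of $t$ gives $\theta'=0$, so the remaining equation holds on all of $F$. Hence $\dim G=\dim F-1$.

Different ordered partitions give different facets, since the tight points with $t=2h+1$ identify $S_0\cup\dots\cup S_h$. With $J=K/2+1$, the number of ordered partitions is

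$$\frac{n'!}{((2\nu)!)^J}\ge(J!)^{2\nu}\ge(J/e)^{n'}.$$

Finally, $\log_2(J/e)\ge\ell-1-\log_2e\ge\ell/6$ for $\ell\ge3$. □

### 4.2. Embedding in an arc set

**Theorem 3.** *For every $m\ge16$ and $n\ge2^m$, there is a set $\mathcal F_M$ with $a_0=0$, positive integer demands and capacities, and $L=(m+\log n)^{O(1)}$, with the following properties.*

*(i) $conv(\mathcal F_M)$ has at least $2^{mn/100}$ facets.*

*(ii) Every algebraic computation tree that decides membership in $conv(\mathcal F_M)$ for all rational points has depth $\Omega(mn)$.*

*Proof.* Let $\ell=\lfloor(m-1)/5\rfloor$ and $\nu=\lfloor(n-1)/(K+2)\rfloor$. Then $\ell\ge3$, $\ell\ge m/8$ and $n/2\le n'\le n-1$.

Add slack variables to the $2\ell$ inequalities defining $T$. The variables then sum to less than $K+\ell$, so we may add one more slack variable that makes their sum equal to $K+\ell$. This identifies $T$, by an affine bijection, with a set

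$$\{y\in\mathbb Z_+^{5\ell+1}:E_hy=e_h,\ h=1,\dots,3\ell\},$$

where the data are integers and $E_1$ is the all-ones row. We aggregate these equations into one row, a standard device [6]. For a positive integer $M$, define integers $c_j$ and $\alpha$ by the identity

$$\sum_jc_jy_j-\alpha=\nu(t+1)+\sum_{h=1}^{3\ell}M^{3\ell+1-h}(E_hy-e_h). \tag{7}$$

Choose $M$ so large that all $c_j$ and $\alpha$ are positive, and that (7) is negative for each nonnegative integer $y$ with $E_1y\le e_1$ whose first nonzero residual $E_hy-e_h$ is negative. On the set $\{y\geq 0: E_1y\le e_1\}$, the residuals and $t$ are bounded by $2^{O(\ell)}$ in absolute value. So $M=\nu2^{O(\ell)}$ suffices, which gives the bound on $L$.

Let commodity $n$ have demand $\alpha$, and let all other commodities have demand $1$. Give the remaining $m-5\ell-1$ facility types capacity $1$. Consider the face of $conv(\mathcal F_M)$ on which $x_n=1$, $x_i=0$ for $n'<i<n$, and the remaining facility types are not used.

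On this face, (1) forces (7) to be nonnegative. Hence $E_1y\ge e_1$ is valid on it. On the smaller face where this inequality is tight, $E_2y\ge e_2$ is valid, and so on. We reach a face whose mixed-integer points are exactly those with $y\in T$ and $\sum_{i\le n'}x_i\le\nu(t+1)$. Making (1) tight gives a copy of $F$.

A polyhedron has at least as many facets as any of its faces. Since $\ell n'/6\ge mn/96$, Proposition 2 proves (i).

For (ii), take a tree of depth $\Delta$ and delete the nodes that no rational input reaches. At most $3^{\Delta+1}$ nodes remain. Each computes or tests a quotient of two polynomials of degree at most $2^\Delta$. Let $\Gamma$ be the product of those of these polynomials that are not identically zero. Then $\deg\Gamma\le6^{\Delta+1}$.

Near a point at which $\Gamma\neq0$, all rational inputs follow the same path. The polyhedron $conv(\mathcal F_M)$ is full-dimensional, so every neighborhood of a boundary point contains rational points inside it and outside it. Hence $\Gamma$ vanishes on every facet, and is divisible by the affine form of each facet. Thus $6^{\Delta+1}\ge2^{mn/100}$. □

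For the sets of Theorem 3, the term $g(m)L^{O(1)}$ is $o(n)$ as $n$ grows with $m$ fixed. So for each $m\ge16$ and all sufficiently large $n$, the bounds of Theorems 1 and 3 agree up to an absolute constant factor. The lower bound does not apply to algorithms that inspect the digits of the point.

Our results are theoretical. The constants are large, Proposition 1 relies on the ellipsoid method, and we have made no computational experiments. We do not know whether separation remains linear in $n$ when each continuous variable may occur in several of a fixed number of rows with unrelated coefficients. In that case the commodities have no natural order, and we have no analogue of Lemma 2.
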